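# A SHORT CONVERGENCE PROOF FOR DIRECT SEARCH WITH SAMPLED OBJECTIVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kim and Zhang (2010) state that generating set search, applied to sample averages of a smooth objective that is bounded below, has a stationary limit point almost surely if the probabilities of wrong decisions are summable. This statement needs additional hypotheses. We give a self-contained, three-paragraph proof of the corrected theorem. The search uses finitely many directions, and either its contraction factors are bounded away from zero or its expansion factors are bounded. Then almost every bounded run has a stationary limit point. If the gradient is uniformly continuous, a subsequence of gradients tends to zero almost surely, whether or not the run is bounded. Counterexamples show that the added hypotheses cannot be omitted.

## 1 INTRODUCTION

We study the problem

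$$\min_{x\in\mathbb{R}^p}\ \{F(x):=E[f(x,\xi)]\}, \tag{1}$$

in which $\xi$ is a random vector, $f(x,\xi)$ is real-valued and integrable for each $x$, and $F$ is accessible only through simulation.

One approach is to run a deterministic search on sample averages whose size changes between iterations. If the probabilities of wrong decisions are summable, the Borel–Cantelli lemma leaves only finitely many such decisions. Deng and Ferris (2009) used this device for a trust-region method, Sriver, Chrissis, and Abramson (2009) for pattern search, and Kim and Zhang (2010) for generating set search (GSS). Shashaani, Cartis, and Dzahini (2026) give a recent pathwise analysis of this kind for trust regions. Other analyses assume accuracy of the function estimates and study a potential function in expectation (Dzahini 2022; Rinaldi, Vicente, and Zeffiro 2022).

Our subject is Theorem 4 of Kim and Zhang (2010). It asserts that, with probability one, $\liminf_k\|\nabla F(x_k)\|=0$ and the iterates $x_k$ have a stationary limit point. Its proof compares the search with a second algorithm and then invokes two theorems on deterministic GSS. One of these requires a Lipschitz gradient, which is not among the hypotheses.

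The statement as printed is false, even without noise. It needs a condition on the step size factors and a condition governing unbounded runs. We prove both conclusions with these conditions added, treating exact ties as Kim and Zhang do in their proof. Our argument uses only the Borel–Cantelli lemma and elementary calculus. It needs no second algorithm, cosine measure, quantitative gradient bound, or variance assumption.

Section 2 recalls the deterministic theory and the ideas we take from it. Section 3 specifies the algorithm, Section 4 contains the proof and an application to sample sizes, and Section 5 gives the counterexamples.

## 2 DIRECT SEARCH METHOD

A finite set $D\subset\mathbb{R}^p$ is a *generating set* if every vector is a nonnegative combination of its elements. Given a point $x$ and a step size $\Delta$, GSS looks for a trial point $x+\Delta d$, $d\in D$, that improves the objective by more than $\rho(\Delta)$. It moves if it finds one and reduces $\Delta$ otherwise. Throughout, the *forcing function* $\rho:(0,\infty)\to(0,\infty)$ is nondecreasing, and $\rho(t)/t\to0$ as $t\downarrow0$.

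The standard proofs first find unsuccessful iterations with vanishing step sizes, and then follow one of two routes.

- For a Lipschitz gradient, they bound $\|\nabla F(x)\|$ in terms of the step size and the cosine measure of $D$ (Kolda, Lewis, and Torczon 2003; Dzahini et al. 2025). Konečný and Richtárik (2014) give a particularly brief version for a fixed direction set and steps that never expand.
- For bounded iterates, they extract a convergent subsequence and examine directional derivatives at its limit (Audet and Dennis 2003; Conn, Scheinberg, and Vicente 2009, Chapter 7).

We keep the classical focus on unsuccessful iterations, but use none of these results. A single observation replaces both routes: the vectors $v$ with $\liminf\nabla F(x_k)^Tv\ge0$ form a convex cone. A closely related use of positive spanning appears in Lucidi and Sciandrone (2002). The ingredients are thus familiar, and the simplification lies in combining them into one short argument.

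## 3 THE GSS METHOD WITH SAMPLE AVERAGES

Figure 1 gives the method. The stopping tolerance is zero, since the results concern infinite runs.

> **I. Initialization.** Fix $x_0\in\mathbb{R}^p$, $\Delta_0>0$, and $\theta_{\max}\in(0,1)$.
>
> **II. Algorithm.** For $k=0,1,2,\ldots$
>
> **Step 1.** Using the history so far, choose a generating set $\mathscr{D}_k$ and a sample size $N_k$. Form
> $$\bar F_k(x)=\frac1{N_k}\sum_{i=1}^{N_k}f(x,\xi_k^i).$$
>
> **Step 2.**
>
> (i) *Success.* If $\bar F_k(x_k+\Delta_kd_k)<\bar F_k(x_k)-\rho(\Delta_k)$ for some $d_k\in\mathscr{D}_k$, take any such $d_k$. Put $x_{k+1}=x_k+\Delta_kd_k$ and $\Delta_{k+1}=\phi_k\Delta_k$, with $\phi_k\ge1$.
>
> (ii) *Failure.* If there is none, put $x_{k+1}=x_k$ and $\Delta_{k+1}=\theta_k\Delta_k$, with $0<\theta_k\le\theta_{\max}$.

Figure 1: GSS with variable sample sizes.

A sample may reuse earlier observations. New observations are independent copies of $\xi$, independent of the history. We call a sample *fresh* if all its observations are new.

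Iteration $k$ is *correct* if it is a success with

$$F(x_{k+1})\le F(x_k)-\rho(\Delta_k), \tag{2}$$

or a failure with

$$F(x_k+\Delta_kd)\ge F(x_k)-\rho(\Delta_k)\quad\text{for all }d\in\mathscr{D}_k. \tag{3}$$

Otherwise it is an *error*, and we denote this event by $E_k$.

Kim and Zhang define an error as a disagreement with a second algorithm that knows $F$. Call an iteration a *tie* if (3) holds, with equality for some $d$. At a tie, their proof allows the second algorithm to stay put or to move along such a $d$. With this convention, agreement between the two algorithms implies correctness in our sense. Their hypothesis on error probabilities therefore implies ours. Their displayed algorithm is more permissive at ties, a discrepancy we address in Section 5.

## 4 THE ANALYSIS OF THE ALGORITHM

The first four assumptions are those of Kim and Zhang.

**A1.** $F$ is bounded below on $L(x_0)=\{x:F(x)\le F(x_0)\}$, or equivalently on $\mathbb{R}^p$.

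**A2.** $F$ has a continuous gradient.

**A3.** All the sets $\mathscr{D}_k$ lie in one finite set $\mathscr{D}$.

**A4.** The family $\{f(x,\xi)\}_x$ is uniformly integrable, and its variances are at most $\sigma^2<\infty$.

Neither Proposition 1 nor Theorem 2 uses A4. The proposition shows that errors can be made as unlikely as desired. It is not used in the proof of the theorem.

**Proposition 1.** *Fix $k$ and the sampling rules of the earlier iterations. If $N_k=N$, then $P(E_k)\to0$ as $N\to\infty$, both conditionally on the history and unconditionally.*

*Proof.* Condition on the history, which fixes $x_k$, $\Delta_k$, $\mathscr{D}_k$, and the finitely many reused observations. Put $m(d)=F(x_k+\Delta_kd)-F(x_k)+\rho(\Delta_k)$, and define $\bar m(d)$ likewise with $\bar F_k$. An error requires $\bar m(d)<0<m(d)$ or $m(d)<0\le\bar m(d)$ for some $d\in\mathscr{D}_k$. By the law of large numbers, each of these finitely many events has conditional probability tending to zero. Bounded convergence removes the conditioning. □

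We can therefore choose sample sizes that meet Kim and Zhang's sampling hypothesis:

**A5.** $\sum_kP(E_k)<\infty$.

We add one condition, which holds in particular for constant factors:

**A6.** On each run, $\inf_k\theta_k>0$ or $\sup_k\phi_k<\infty$.

**Theorem 2.** *Under A1–A3, A5, and A6, the following hold with probability one.*

*(i) If $\{x_k\}$ is bounded, or if $\nabla F$ is uniformly continuous, then $\liminf_{k\to\infty}\|\nabla F(x_k)\|=0$.*

*(ii) If $\{x_k\}$ is bounded, it has a limit point $x^*$ with $\nabla F(x^*)=0$.*

*Proof.* **(a) Steps vanish along the successes.** By A5 and the Borel–Cantelli lemma, almost every run has finitely many errors. Fix such a run. After its last error, $F(x_k)$ is nonincreasing and bounded below, so $F(x_k)-F(x_{k+1})\to0$. Since $\rho$ is positive and nondecreasing, (2) gives $\Delta_k\to0$ along the successes, if there are infinitely many.

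**(b) Steps vanish along some failures.** Suppose that $\Delta_k\ge\delta>0$ at every failure. The run cannot end in failures only, since $\Delta_k$ would then tend to zero. It cannot end in successes only, since $\Delta_k$ would then be eventually nondecreasing, contrary to (a). So it switches infinitely often in each direction. By (a), $\theta_k\le\Delta_{k+1}/\delta\to0$ along the failures followed by a success, and $\phi_k\ge\delta/\Delta_k\to\infty$ along the successes followed by a failure. This contradicts A6. Hence $\Delta_k\to0$ along an infinite set $J$ of correct failures. By A3, we may take $\mathscr{D}_k$ to be the same set $D$ for all $k\in J$.

**(c) Gradients vanish along those failures.** In either case of (i), $\nabla F$ is uniformly continuous on the set of points within distance one of the iterates. For $d\in D$, the mean value theorem and (3) therefore give, as $k\to\infty$ in $J$,

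$$\nabla F(x_k)^Td=\frac{F(x_k+\Delta_kd)-F(x_k)}{\Delta_k}+o(1)\ \ge\ -\frac{\rho(\Delta_k)}{\Delta_k}+o(1)=o(1). \tag{4}$$

Thus $\liminf_{k\in J}\nabla F(x_k)^Tv\ge0$ for every nonnegative combination $v$ of elements of $D$, that is, for every $v\in\mathbb{R}^p$. Taking the coordinate vectors and their negatives shows that $\nabla F(x_k)\to0$ along $J$. This proves (i). For (ii), take any limit point of $(x_k)_{k\in J}$ and use A2. □

If all level sets of $F$ are bounded, the eventual monotonicity in (a) makes almost every run bounded. Both conclusions then hold with probability one.

Kim and Zhang also propose sample sizes of order $k^\alpha/\Delta_k^2$. They reach this rule by substituting $\Delta_k$ for an unknown decision margin, which does not establish A5. For quadratic forcing and fresh samples, the proof above justifies the rule directly.

**Corollary 3.** *Assume A1–A3, A6, and the variance bound in A4. Suppose that the samples are fresh, that $\rho(t)\ge\gamma t^2$ for all $t>0$, and that $N_k\ge ck^\alpha/\Delta_k^2$, where $\gamma,c>0$ and $\alpha>1$. Then (i) and (ii) of Theorem 2 hold with probability one.*

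*Proof.* Let $e_k$ be the largest absolute error in the estimates of $F(x_k+\Delta_kd)-F(x_k)$, $d\in\mathscr{D}_k$. Given the history, each estimation error is an average of $N_k$ independent centered variables of variance at most $4\sigma^2$. Hence

$$E[e_k^2\mid\text{history}]\le4\sigma^2|\mathscr{D}|/N_k. \tag{5}$$

Put $\varepsilon_k=e_k/\Delta_k$. Then $\sum_{k\ge1}\varepsilon_k^2$ has finite expectation and is almost surely finite. At a success,

$$F(x_k)-F(x_{k+1})\ge\gamma\Delta_k^2-\varepsilon_k\Delta_k\ge\frac{\gamma}{2}\Delta_k^2-\frac{\varepsilon_k^2}{2\gamma}.$$

Summing and using A1 shows that $\Delta_k^2$ is summable over the successes, which gives the conclusion of (a). At a failure, (3) holds up to the term $\varepsilon_k\Delta_k=o(\Delta_k)$, which leaves (4) valid. Parts (b) and (c) now apply, with no need for the failures to be correct. □

## 5 COUNTEREXAMPLES

The examples below show why the original statement must be amended. Audet (2004) gives examples in a similar spirit for pattern search, and Patel and Berahas (2022) do so for gradient descent without a globally Lipschitz gradient. In each of ours, $p=1$, $\rho(t)=t^2$, A1–A4 hold, and a success accepts the trial point with the smallest sample mean.

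**Example 1: unbounded runs.** Take $x_0=0$, $\Delta_0=1$, $\mathscr{D}_k=\{\pm1\}$, $\theta_k=1/2$, and $\phi_k=1$. Run the method without noise on $G(x)=-\arctan x$. The iterates never move left and $G$ has no stationary point, so Theorem 2(ii) gives $x_k\to\infty$. Since $\Delta_k\le1$, the set $Q\subset[-1,\infty)$ of all iterates and trial points meets each bounded interval in a finite set.

Choose disjoint intervals $[q-r_q,q+r_q]$, $q\in Q$, with $0<r_q<1/2$. Let $b$ be smooth and supported in $[-1,1]$, with $|b|\le1$, $b(0)=0$, and $b'(0)=-1$. Define

$$F(x)=G(x)+\sum_{q\in Q}r_q\,b\!\left(\frac{x-q}{r_q}\right).$$

Then $F$ is smooth, $|F|<3$, and $F=G$ on $Q$. The noise-free run on $F$ is therefore the same run. It satisfies A5 and A6, yet it has no limit point and $F'(x_k)<-1$ for every $k$. Both conclusions of the original statement fail.

With noise, compactness of $L(x_0)$ does not repair the statement. Modify $F$ smoothly inside $(-5/2,-3/2)$ so that $F(-2)=-3$, which makes $L(-2)$ compact. Add standard normal noise at $-2$ only. Start from $x_0=-2$ with $\mathscr{D}_0=\{\pm2\}$, keep the other parameters, and secure A5 by Proposition 1. With positive probability the first iteration moves to $0$, and the divergent run follows.

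**Example 2: unrestricted factors.** Let $F$ be smooth, bounded, and equal to $x^2$ on $[-6,6]$, with no noise. Take $x_0=1$, $\mathscr{D}_k=\{\pm1\}$, and

$$\Delta_{2j}=4,\qquad\Delta_{2j+1}=2^{-j-2}\qquad(j\ge0).$$

At any $x\in(1/2,1]$, a step of size $4$ fails. A step of size $t\le1/4$ succeeds to the left, because $(x-t)^2<x^2-t^2$. These step sizes thus define a valid run with $\theta_{2j}=2^{-j-4}$ and $\phi_{2j+1}=2^{j+4}$. The iterates converge to $1-\sum_{j\ge0}2^{-j-2}=1/2$, where $F'=1$. So A6 cannot be omitted, even for bounded runs.

**Example 3: unrestricted decisions at ties.** Read literally, Case 3 of Kim and Zhang's second algorithm approves every decision at a tie, including an uphill move. Theorem 2 becomes false if ties are exempted from A5 in this way.

Use $F$ from Example 2, with $x_0=\Delta_0=1$, $\mathscr{D}_k=\{\pm1,\pm3\}$, $\theta_k=1/2$, and $\phi_k=1$. Let $\xi$ be uniform on $\{\pm1\}$, and put $f(2,\xi)=4+5\xi$, $f(-2,\xi)=4-5\xi$, and $f=F$ elsewhere. An iteration at $\pm1$ with unit step is a tie, and with a single observation it always moves to $2$ or $-2$. From there, a correct iteration returns to $1$ or $-1$.

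Take $N_k=1$ at ties. At other iterations, use Proposition 1 to make the conditional error probability at most $2^{-k-2}$. With probability at least $1/2$, the sequence $|x_k|$ alternates between $1$ and $2$ forever.

This example relies on small samples at ties. Theorem 2 does hold under the literal reading if A4 holds, the samples are fresh, and $\sum_kE[1/N_k]<\infty$. In that case (5) gives $e_k\to0$ almost surely. Every tie satisfies (3), so if ties occur with arbitrarily small steps, part (c) applies to them directly. Otherwise their steps are bounded away from zero, and every sufficiently late successful tie lowers $F$ by at least $\rho(\Delta_k)-e_k\ge\rho(\Delta_k)/2$. This suffices for (a), and (b) and (c) are unchanged.

## 6 CONCLUSIONS

Once its missing hypotheses are supplied, the theorem of Kim and Zhang follows from three elementary facts. Steps vanish along the successes, they consequently vanish along some failures, and gradients vanish along those failures. The same argument covers sample sizes of order $k^\alpha/\Delta_k^2$, $\alpha>1$, under bounded variance, fresh sampling, and quadratic forcing. We make no claim about the logarithmic sampling rule that Kim and Zhang also propose.
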